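# A SHARP THRESHOLD FOR THE STABILITY OF THE GIBBS SAMPLER UNDER UNBOUNDED PERTURBATIONS OF GAUSSIANS

Claude

*Autonomous unpublished manuscript*

A Gaussian density is multiplied by a product of functions with values in $[0,1]$, one for each of the $n$ blocks of a Gibbs sampler. No lower bound, smoothness or convexity is assumed. Let $\lambda_m$ and $\Lambda$ be the smallest and largest eigenvalues of the inverse covariance matrix, normalized to have identity diagonal blocks. If $\lambda_m>1/2$, the spectral gap of the random sweep is shown to be at least $\alpha\theta^\beta/n$, where $\theta$ is the Gaussian mean of the product and $\alpha,\beta>0$ depend only on $\lambda_m$ and $\Lambda$. If $\lambda_m\le1/2$, the gap can be arbitrarily small while $\theta$ stays bounded away from zero. The same threshold governs Amit's formula for the derivative of the gap. When $\lambda_m\ge1/2$ the formula holds for all real valued additive perturbations of the exponent which are bounded below and satisfy a moment condition. When $\lambda_m<1/2$ there is a smooth nonnegative perturbation of polynomial growth, every positive multiple of which destroys the gap, and the critical rate of quadratic growth is calculated exactly.

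*Key words and phrases.* Gibbs sampler, spectral gap, maximal correlation, relative entropy, perturbation theory.

**1. Introduction.** In many Bayesian models a Gaussian vector $x=(x_1,\dots,x_n)$ is observed one block at a time, through a nonlinear and noisy mechanism. If the likelihood of each observation is bounded, the posterior density can be written as

$$
\pi(x)=\frac1\theta\,\rho(x)\phi(x),\qquad \rho(x)=\prod_{i=1}^n\rho_i(x_i),\qquad 0\le\rho_i\le1. \tag{1}
$$

Here $\phi$ is the Gaussian prior and $\theta=\int\rho\phi\,dx>0$. We write $\rho_i=e^{-g_i}$. For example, an observation $y_i$ of $T(x_i)$ in standard normal noise gives $g_i=|T(x_i)-y_i|^2/2$. If one only learns that $x_i$ lies in a certain set, $\rho_i$ is the indicator of that set.

Let $Q$ be the inverse covariance matrix of $\phi$. A linear change of variables within each block does not affect the Gibbs sampler, so the diagonal blocks of $Q$ are taken to be identities. Let $\lambda_m$ and $\Lambda$ be the smallest and largest eigenvalues of $Q$, and let $L$ be the operator which updates one block chosen at random.

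Amit (1996) showed that the spectral gap of $L$ for $\phi$ is $\lambda_m/n$, and that a perturbation multiplies it by no less than $\inf\rho/\sup\rho$. He also calculated the derivative of the gap at $\chi=0$ when each $g_i$ is replaced by $\chi g_i$. The first bound is void as soon as $T$ is unbounded. The derivative was justified for two blocks, under a matrix condition which amounts to $\lambda_m>1-1/\sqrt6$. This raises the question whether the two restrictions reflect a real phenomenon. Can the mean of $\rho$ take the place of its infimum, or can an arbitrarily small perturbation of the form (1) ruin the sampler?

Later work avoids the lower bound on $\rho$ through assumptions on its shape. For convex $g_i$, Ascolani, Lavenant and Zanella (2024) obtain contraction of relative entropy at the Gaussian rate. The spectral criterion of Bauerschmidt and Bodineau (2019) allows nonconvex single site potentials, but needs control of the single site measures that is uniform in the external field. For diffusions, Milman (2012) transfers functional inequalities under a one-sided bound on the density, when the perturbed measure satisfies a convexity assumption. Qualitative results relating geometric convergence of the Gibbs sampler to the behavior of the density at infinity can be found in Hwang and Sheu (1998) and Papaspiliopoulos and Roberts (2008). None of these results covers arbitrary factors $\rho_i$.

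It turns out that the answer depends only on whether the gap of the Gaussian exceeds half of the value $1/n$ for independent blocks. In Section 2 it is shown that for $\lambda_m>1/2$,

$$
\operatorname{GAP}(L)\ge\frac{\alpha\,\theta^\beta}{n}
$$

for every density of the form (1). The constants depend on $\lambda_m$ and $\Lambda$, but not on the number of blocks, their dimensions or the functions $\rho_i$. For $\lambda_m\le1/2$ there is no bound of this kind, even with $Q$ fixed. Like $\inf\rho/\sup\rho$, the quantity $\theta$ is usually exponentially small in the number of observed blocks, and our constants are far from optimal. An example shows, however, that a power of $\theta$ cannot be avoided.

The value $1/2$ has a simple explanation. Suppose the chain is at a distant point $x$, and that the only alternative which $\rho_i$ offers to $x_i$ is a neighborhood of the origin. Setting $x_i$ to zero lowers the energy $x^tQx/2$ by an amount of either sign, and the sum of these $n$ amounts is $x^t(2Q-I)x/2$. If $\lambda_m>1/2$, some block always gains by returning. If $\lambda_m<1/2$, there are points at which none does.

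Section 3 deals with small multiples of a fixed real valued perturbation. For $\lambda_m\ge1/2$ the derivative formula is proved under a moment condition, for any number of blocks and any multiplicity of $\lambda_m$. For $\lambda_m<1/2$ the gap may vanish for all $\chi>0$. In that range a bound $0\le g_i(y)\le\tau|y|^2/2+C$ guarantees a positive gap if $\tau<\lambda_m^2/(1-2\lambda_m)$, and does not if the inequality is reversed. The compactness argument behind the positive results of Section 3 is given in the Appendix.

**2. A one-sided comparison for the random sweep strategy.** Let $n\ge2$, $x_i\in R^{d_i}$ and $d=\sum d_i$. The blocks other than $x_i$ are denoted $x_{(i)}$, and the corresponding marginal of a measure $\nu$ is $\nu_{(i)}$. We take $\phi$ to have mean zero and write $\nu(f)=\int f\,d\nu$. Set

$$
J=Q-I,\qquad h_i=(Jx)_i,\qquad G(x)=\sum_ig_i(x_i).
$$

The field $h_i$ depends only on $x_{(i)}$, and under $\phi$ the conditional law of $x_i$ is $N(-h_i,I)$. In this section $g_i$ may take the value $+\infty$.

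Let $P_i$ be the conditional expectation given $x_{(i)}$ in $L_2(\pi)$, so that $L=(1/n)\sum P_i$. Define

$$
\mathcal E(f)=\sum_{i=1}^n\|f-P_if\|^2,\qquad \operatorname{GAP}(L)=\frac1n\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.
$$

Until stated otherwise, assume $\lambda_m>1/2$, and put

$$
\kappa=1-\frac1{2\lambda_m}\in\Big(0,\frac12\Big],\qquad \ell=\log\frac1\theta .
$$

Since the eigenvalues of $Q$ lie in $[\lambda_m,\Lambda]$ and $\Lambda\ge1$,

$$
I\le2Q,\qquad J^2\le\Lambda Q,\qquad Q^2-J^2=2Q-I\ge2\kappa Q. \tag{2}
$$

The gap will be bounded by showing that the chain escapes from every set of probability at most $1/2$. Small and large sets need different arguments, and both use the following representation of the relative entropy $D(\cdot|\cdot)$.

Let $\Phi$ be a centered Gaussian law with inverse covariance $M$. Let $W$ be a Brownian motion on $[0,1]$, relative to some filtration, with $W_1\sim\Phi$. A *drift* is a progressively measurable process $w$ with $E\int_0^1|w_s|^2ds<\infty$. Write $\bar w=\int_0^1w_s\,ds$, and $\|w\|_M^2=E\int_0^1w_s^tMw_s\,ds$ for any nonnegative matrix $M$.

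(F1) For every drift, the law $\nu$ of $W_1+\bar w$ satisfies $D(\nu|\Phi)\le\frac12\|w\|_M^2$.

(F2) If $D(\nu|\Phi)<\infty$, then on some filtered space there are $W$ and $w$ such that $W_1+\bar w\sim\nu$ and equality holds in (F1).

(F3) For bounded measurable $V$,
$$
-\log\Phi(e^{-V})=\inf_w\big\{EV(W_1+\bar w)+\tfrac12\|w\|_M^2\big\},
$$
where the infimum is over drifts adapted to the filtration generated by $W$.

These facts go back to Föllmer (1985) and Boué and Dupuis (1998). Up to a linear change of variables they are contained in Proposition 1, Theorem 2 with Lemma 10, and Theorem 9 of Lehec (2013).

*Small sets.* The first lemma says that the sampler contracts relative entropy, apart from an error proportional to $\ell$. Inequality (7) in its proof is obtained as in Lehec's proof of the Brascamp–Lieb inequality.

LEMMA 1. *If $\lambda_m>1/2$ and $D(\nu|\pi)<\infty$, then*

$$
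\sum_{i=1}^n\big[D(\nu|\pi)-D(\nu P_i|\pi)\big]\ge\kappa D(\nu|\pi)-\frac{3\Lambda\ell}{\kappa}.
$$

PROOF. Let $\psi_i(h)=-\log E\rho_i(Z-h)$, with $Z$ standard normal in $R^{d_i}$. This function is finite, smooth and nonnegative, and

$$
\pi(x_i|x_{(i)})=\rho_i(x_i)\,e^{\psi_i(h_i)}\,\phi(x_i|x_{(i)}). \tag{3}
$$

The Hessian of $\psi_i$ is the identity minus a covariance matrix. Hence
$$
0\le\psi_i(h+u)\le\psi_i(h)+\langle\nabla\psi_i(h),u\rangle+|u|^2/2.
$$
The choice $u=-\nabla\psi_i(h)$ gives $|\nabla\psi_i|^2\le2\psi_i$, and therefore

$$
\sqrt{2\psi_i(h+u)}\le\sqrt{2\psi_i(h)}+|u|. \tag{4}
$$

For a probability measure $\mu$, let $\Delta_i(\mu)\ge0$ be the $\mu$-average of the relative entropy of $\mu(\cdot|x_{(i)})$ with respect to $\pi(\cdot|x_{(i)})$. If $D(\mu|\phi)$ and $\mu(g_i)$ are finite, (3) and the chain rule give

$$
\Delta_i(\mu)=D(\mu|\phi)-D(\mu_{(i)}|\phi_{(i)})+\mu(g_i)-\mu(\psi_i(h_i)). \tag{5}
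$$

The last term is finite by (4), because $\mu$ has second moments. For the measure $\nu$ of the lemma, $\Delta_i(\nu)=D(\nu|\pi)-D(\nu P_i|\pi)$ and

$$
D(\nu|\phi)+\nu(G)=D(\nu|\pi)+\ell. \tag{6}
$$

In particular (5) applies to $\nu$.

We first bound $s^2=2\sum_i\phi(\psi_i(h_i))$. Take $W$ and $w$ from (F2) for the measure $\pi$, with $\Phi=\phi$. Let $w^{[i]}$ be $w$ with all blocks but the $i$th set to zero, and let $\mu$ be the law of $W_1+\bar w^{[i]}$. Under $\mu$ the block $x_i$ has the same law as under $\pi$, while $x_{(i)}$ has the same law as under $\phi$. From $\Delta_i(\mu)\ge0$, (5), (F1) and $Q_{ii}=I$,

$$
\phi(\psi_i(h_i))\le\pi(g_i)+\tfrac12\|w^{[i]}\|_I^2 .
$$

Sum over $i$, and use $I\le2Q$ and (6) with $\nu=\pi$. This gives $s^2\le2\pi(G)+4D(\pi|\phi)\le4\ell$.

Now take $W$ and $w$ from (F2) for $\nu$. The inverse covariance of $\phi_{(i)}$ is a Schur complement of $Q$, and its quadratic form at $v_{(i)}$ equals $v^tQv-|(Qv)_i|^2$. Applying (F1) to $W_{(i)}$ and $w_{(i)}$ and summing, we get

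$$
\sum_i\big[D(\nu|\phi)-D(\nu_{(i)}|\phi_{(i)})\big]\ge\tfrac12\|w\|_{Q^2}^2. \tag{7}
$$

By (4) and the inequalities of Minkowski and Jensen,

$$
\Big(2\sum_i\nu(\psi_i(h_i))\Big)^{1/2}\le s+\big(E|J\bar w|^2\big)^{1/2}\le s+\|w\|_{J^2}.
$$

Insert these two bounds in (5) and use (2):

$$
\begin{aligned}
2\sum_i\Delta_i(\nu)&\ge\|w\|_{Q^2}^2+2\nu(G)-\big(s+\|w\|_{J^2}\big)^2\\
&\ge2\kappa\|w\|_Q^2+2\nu(G)-2s\sqrt\Lambda\,\|w\|_Q-s^2\\
&\ge\kappa\|w\|_Q^2+2\nu(G)-(1+\Lambda/\kappa)s^2 .
\end{aligned}
$$

Since $\|w\|_Q^2=2D(\nu|\phi)$, the first two terms add up to at least $2\kappa D(\nu|\pi)$ by (6). Since $\Lambda/\kappa\ge2$, we have $(1+\Lambda/\kappa)s^2\le6\Lambda\ell/\kappa$. □

By convexity of relative entropy, Lemma 1 implies
$$
D(\nu L|\pi)\le\Big(1-\frac\kappa n\Big)D(\nu|\pi)+\frac{3\Lambda\ell}{\kappa n}.
$$
Iterating $k=\lceil2n/\kappa\rceil$ times,

$$
D(\nu L^k|\pi)\le e^{-2}D(\nu|\pi)+3\Lambda\ell/\kappa^2 .
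$$

Let $\pi(A)=a>0$, $\nu=\pi(\cdot|A)$ and $p=\nu L^k(A)$. Then $D(\nu|\pi)=\log(1/a)$. Restricting to the partition $\{A,A^c\}$ gives $D(\nu L^k|\pi)\ge p\log(1/a)-\log2$. If $\log(1/a)\ge4\log2+12\Lambda\ell/\kappa^2$, it follows that $p\le e^{-2}+1/4<1/2$. Thus

$$
\langle1_A,L^k1_{A^c}\rangle\ge\tfrac12\pi(A)\qquad\text{whenever}\qquad\pi(A)\le a_0=\tfrac1{16}\theta^{12\Lambda/\kappa^2}. \tag{8}
$$

*Large sets.* Here it is convenient to use sequential sweeps, because the transition density of a sweep dominates $\rho$ times its Gaussian counterpart. For an ordering $\omega$ of the blocks, let $S_\omega$ be the operator of one sweep for $\pi$ in that order. Let $S=\operatorname{Av}_\omega S_\omega$ be the average over all $n!$ orderings. Reversing the order gives the adjoint, so $S$ is self-adjoint.

Let $Y\sim\phi$, and let $Y'_\omega$ be the result of one sweep for $\phi$ started at $Y$. Let $J_\omega$ be obtained from $J$ by keeping the blocks $J_{ij}$ for which $j$ precedes $i$. The pair $(Y,Y'_\omega)$ is a nondegenerate Gaussian with both marginals equal to $\phi$. Its density is proportional to $e^{-q_\omega/2}$, where

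$$
q_\omega(x,y)=x^tQx+|y+J_\omega y+J_\omega^tx|^2 .
$$

The next lemma is a form of the reverse hypercontractive inequality of Borell (1982). Averaging over the ordering, as in Oswald and Zhou (2017), makes the exponent independent of $n$.

LEMMA 2. *If $\lambda_m>1/2$, then for measurable $F,F':R^d\to[0,1]$,*

$$
\operatorname{Av}_\omega E\big[F(Y)F'(Y'_\omega)\big]\ge\big(\phi(F)\phi(F')\big)^{8\Lambda}.
$$

PROOF. In a random ordering, a given block $j\ne i$ precedes $i$ with probability $1/2$, and two such blocks both do with probability $1/3$. Hence for $v\in R^d$, by (2),

$$
\operatorname{Av}_\omega|J_\omega v|^2=\frac13|Jv|^2+\frac16\sum_j|Jv^{[j]}|^2\le\frac\Lambda3v^tQv+\frac\Lambda6|v|^2\le\frac{2\Lambda}3v^tQv. \tag{9}
$$

The same holds for $J_\omega^t$, which corresponds to the reversed order.

By dominated convergence we may assume that $V=-\log F$ and $V'=-\log F'$ are bounded. Choose drifts $u$ and $u'$, as functionals of the Brownian path, which come within $\varepsilon$ of the infimum in (F3) for $V$ and $V'$, with $\Phi=\phi$. For each $\omega$ let $(W,W')$ be a Brownian motion whose value at time 1 has the law of $(Y,Y'_\omega)$. Evaluate $u$ on $W$ and $u'$ on $W'$. By (F3) for the pair,

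$$
-\log E\big[F(Y)F'(Y'_\omega)\big]\le EV(W_1+\bar u)+EV'(W'_1+\bar u')+\frac12E\int_0^1q_\omega(u_s,u'_s)\,ds .
$$

Now
$$
q_\omega(u,u')\le u^tQu+3|u'|^2+3|J_\omega u'|^2+3|J_\omega^tu|^2 .
$$
Each term involves only one of the drifts, and neither the law of $(W,u)$ nor that of $(W',u')$ depends on $\omega$. By (9) and (2), the average over $\omega$ of $E\int q_\omega\,ds$ is therefore at most
$$
(1+2\Lambda)\|u\|_Q^2+(6+2\Lambda)\|u'\|_Q^2\le8\Lambda\big(\|u\|_Q^2+\|u'\|_Q^2\big).
$$
Since $V,V'\ge0$, we obtain

$$
\operatorname{Av}_\omega\Big(-\log E\big[F(Y)F'(Y'_\omega)\big]\Big)\le8\Lambda\big(-\log\phi(F)-\log\phi(F')+2\varepsilon\big).
$$

Let $\varepsilon\to0$ and apply Jensen's inequality. □

By (3) and $\psi_i\ge0$, the transition density of $S_\omega$ from $x$ to $y$ is at least $\rho(y)$ times that of the Gaussian sweep. Lemma 2 with $F=\rho1_A$ and $F'=\rho1_{A^c}$ then gives

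$$
\langle1_A,S1_{A^c}\rangle\ge\big(\theta^2\pi(A)\pi(A^c)\big)^{8\Lambda}. \tag{10}
$$

*The gap.* The two estimates can now be combined. The standing assumption on $\lambda_m$ is dropped from here on.

THEOREM 1. (a) *If $\lambda_m>1/2$ and $\kappa=1-1/(2\lambda_m)$, then for every density of the form* (1),

$$
\operatorname{GAP}(L)\ge\frac{\kappa\,2^{-86\Lambda}}{n}\;\theta^{\,200\Lambda^2/\kappa^2}.
$$

(b) *For every $Q$ with $\lambda_m\le1/2$ there is $\theta_0>0$ such that the infimum of $\operatorname{GAP}(L)$, over the densities* (1) *with $\theta\ge\theta_0$, is zero.*

PROOF. (a) Let $\bar L=(L^k+S)/2$ and $\delta=(\theta^2a_0/2)^{8\Lambda}$. By (8) and (10),
$$
\langle1_A,\bar L1_{A^c}\rangle\ge\tfrac12\delta\,\pi(A)\qquad\text{whenever }\pi(A)\le1/2.
$$
Cheeger's inequality [Lawler and Sokal (1988)] states that a reversible Markov operator with $\langle1_A,\bar L1_{A^c}\rangle\ge\eta\,\pi(A)\pi(A^c)$ for all $A$ has gap at least $\eta^2/8$. Hence

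$$
\langle f,(I-\bar L)f\rangle\ge\frac{\delta^2}{32}\operatorname{Var}_\pi f .
$$

It remains to bound the left side by $\mathcal E(f)$. Since $0\le L\le I$,
$$
\langle f,(I-L^k)f\rangle\le(k/n)\mathcal E(f)\le(3/\kappa)\mathcal E(f).
$$
For the sweeps we use

$$
\langle f,(I-S_\omega)f\rangle\le2\mathcal E(f). \tag{11}
$$

This is a form of the union bound for projections of Gao (2015), and the proof is short. Relabel so that $S_\omega=P_n\cdots P_1$. Put $f_0=f$, $f_j=P_jf_{j-1}$ and $t=\langle f,f-f_n\rangle$. Then
$$
\sum_j\|f_{j-1}-f_j\|^2=\|f\|^2-\|f_n\|^2\le2t,\qquad t=\sum_j\langle f-P_jf,f_{j-1}-f_j\rangle\le\sqrt{2t\,\mathcal E(f)},
$$
which gives (11).

As $2\le1/\kappa$, we have $\langle f,(I-\bar L)f\rangle\le(2/\kappa)\mathcal E(f)$. Consequently

$$
n\operatorname{GAP}(L)\ge\frac{\kappa\delta^2}{64}=\kappa\,2^{-80\Lambda-6}\,\theta^{16\Lambda(2+12\Lambda/\kappa^2)}.
$$

The assertion follows from $\Lambda\ge1$ and $\Lambda/\kappa^2\ge4$.

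(b) Let $b$ be a unit eigenvector of $Q$ for $\lambda_m$ and let $c=1-\lambda_m\ge1/2$, so that $Jb=-cb$. Write $B(y,r)$ for the ball of radius $r$ about $y$. Take $\rho_i$ to be the indicator of $B(-rb_i,1)\cup B(ab_i,1)$, where $r$ will be fixed and $a\to\infty$. Then $\theta\ge\theta_0=\phi\big(\prod_iB(-rb_i,1)\big)$.

Let $A=\prod_iB(ab_i,1)$. An update of a block with $b_i=0$ cannot leave $A$. For the other blocks, the conditional density is proportional to $\exp(-|y|^2/2-\langle h_i,y\rangle)$ on the two balls, and $h_i=-cab_i+O(1)$ on $A$. For $y\in B(ab_i,1)$ the exponent is
$$
(c-\tfrac12)a^2|b_i|^2+O(a)\ge-C_0a,
$$
where $C_0$ depends only on $Q$. For $y\in B(-rb_i,1)$ it is at most $-ca(r|b_i|^2-|b_i|)+O(r+1)$.

Fix $r$ so that $c(r|b_i|^2-|b_i|)>C_0$ whenever $b_i\ne0$. Then $P_i1_A\to1$ uniformly on $A$, and so

$$
\mathcal E(1_A)=\sum_i\int_A(1-P_i1_A)\,d\pi=o(\pi(A)). \tag{12}
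$$

Since $0<\pi(A)\le\phi(A)/\theta_0\to0$, the gap tends to zero. □

For two blocks, let $\sigma(\pi)$ be the maximal correlation between $x_1$ and $x_2$ under $\pi$. On functions of mean zero $\|P_1P_2\|=\sigma(\pi)$, and $\|P_1+P_2\|=1+\|P_1P_2\|$ for nonzero orthogonal projections [Duncan and Taylor (1976); see also Qin and Jones (2022)]. Thus

$$
2\operatorname{GAP}(L)=1-\sigma(\pi). \tag{13}
$$

For the Gaussian, $\lambda_m=1-\sigma(\phi)$ and $\Lambda=1+\sigma(\phi)$. Theorem 1 and its proof therefore give the following.

COROLLARY 1. *Let $(X_1,X_2)$ be a nondegenerate Gaussian pair of vectors with maximal correlation $\sigma$. If $\sigma<1/2$, their maximal correlation conditional on any event $\{X_1\in A_1,X_2\in A_2\}$ of probability $\theta>0$ is at most $1-\alpha\theta^\beta$, where $\alpha,\beta>0$ depend only on $\sigma$. If $\sigma\ge1/2$, it can be arbitrarily close to 1 with $\theta$ bounded away from zero.*

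REMARK. A power of $\theta$ is the correct form of the bound. Take two scalar blocks with $Q_{12}=-c$, $0<c<1/2$, and let $\rho_1=\rho_2$ be the indicator of $\{a\le|y|\le a+1\}$. Then $\log\theta=-(1-c)a^2+O(a)$. The function $f=\operatorname{sign}x_1$ has variance 1 and $\mathcal E(f)\le4e^{-2ca^2}$. Hence $\operatorname{GAP}(L)\le\theta^{2c/(1-c)-o(1)}$ as $a\to\infty$. We do not know the best exponent, nor whether the dependence on $\Lambda$ is needed.

The product form of $\rho$ is essential. If $\rho$ is the indicator of the union of two cubes whose projections on every block are disjoint, the gap is zero, although $\theta$ may be close to 1.

REMARK. The threshold is the same for a sequential sweep. By (11), the norm of $S_\omega$ on functions of mean zero is at least $1-2n\operatorname{GAP}(L)$. In the other direction, Gaitonde and Mossel (2024) bound one minus this norm from below by a constant times $\operatorname{GAP}(L)/n$.

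**3. Derivative of the gap for unbounded perturbations.** In this section the $g_i$ are real valued, measurable and bounded below. After adding constants, $g_i\ge0$. For $\chi\ge0$ let $\pi_\chi$ be proportional to $e^{-\chi G}\phi$, with corresponding $L_\chi$ and $\mathcal E_\chi$, and set

$$
\gamma(\chi)=n\operatorname{GAP}(L_\chi).
$$

The normalizing constant $\phi(e^{-\chi G})$ tends to 1 as $\chi\to0$.

*Loss of the gap.* For $\lambda_m<1/2$ define

$$
\tau^*=\frac{\lambda_m^2}{1-2\lambda_m}.
$$

Call $G$ *admissible* if $\lambda_m\ge1/2$, or if $\lambda_m<1/2$ and there are $0\le\tau<\tau^*$ and $C$ such that $g_i(y)\le\tau|y|^2/2+C$ for all $i$ and $y$.

The map $f\mapsto f\sqrt{\pi_\chi}$ is unitary from $L_2(\pi_\chi)$ onto $L_2(R^d,dx)$. Let $H_\chi$ be the image of $\sum_i(I-P_i)$ under this map. The following lemma, proved in the Appendix, says that mass lost in a weak limit contributes to the quadratic form at rate at least 1.

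LEMMA 3. *Let $\chi_0G$ be admissible, and let $\chi_k\to\chi$ in $[0,\chi_0]$. If the unit vectors $F_k\in L_2(R^d,dx)$ converge weakly to $F$, then*

$$
\liminf_k\,\langle F_k,H_{\chi_k}F_k\rangle\ge\langle F,H_\chi F\rangle+1-\|F\|^2 .
$$

THEOREM 2. (a) *If $G$ is admissible, then $\gamma(1)>0$.*

(b) *If $\lambda_m<1/2$ and $\tau>\tau^*$, there are smooth $g_i$ with $0\le g_i(y)\le\tau|y|^2/2$ for which $\gamma(1)=0$.*

(c) *If $\lambda_m<1/2$, there are smooth $g_i$ with $0\le g_i(y)\le|y|^4$, and with all derivatives of polynomial growth, for which $\gamma(\chi)=0$ for every $\chi>0$.*

PROOF. (a) Otherwise there are unit vectors $F_k\perp\sqrt{\pi_1}$ with $\langle F_k,H_1F_k\rangle\to0$. By Lemma 3, a weak limit $F$ of a subsequence has $\|F\|=1$ and $H_1F=0$. Then $F/\sqrt{\pi_1}$ is fixed by every $P_i$. Since $\pi_1$ is everywhere positive, this function is constant, contradicting $F\perp\sqrt{\pi_1}$.

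(b) and (c). Let $b$ be a unit eigenvector for $\lambda_m$, let $c=1-\lambda_m$ and let $\mathcal I=\{i:b_i\ne0\}$. Put $a_k=k!$, with $k$ so large that for each $i\in\mathcal I$ the balls $B(a_kb_i,2)$ are disjoint. Let $\zeta_i$ be a smooth function with values in $[0,1]$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$. Set $g_i=0$ for $i\notin\mathcal I$, and for $i\in\mathcal I$ set

$$
g_i(y)=u(y)\Big(1-\sum_k\zeta_i(y-a_kb_i)\Big).
$$

In case (b) take $u(y)=\tau|y|^2/2$ and $\chi=1$. In case (c) take $u(y)=|y|^4$, and fix any $\chi>0$ and any $\tau>\tau^*$. In both cases $\chi g_i$ vanishes on the balls of radius 1, and $\chi g_i(y)\ge\tau|y|^2/2-C$ outside the balls of radius 2.

Write $a=a_k$, and let $A_k=\{x:|x_i-ab_i|\le2\text{ for }i\in\mathcal I\}$. Given $x_{\mathcal I}$, the remaining blocks are Gaussian under $\pi_\chi$, with fixed covariance and mean $-Q_{\mathcal I^c\mathcal I^c}^{-1}Q_{\mathcal I^c\mathcal I}\,x_{\mathcal I}$. This mean is bounded on $A_k$ uniformly in $k$, because $Q_{\mathcal I^c\mathcal I}\,b_{\mathcal I}=(Qb)_{\mathcal I^c}=0$. So outside a subset of $A_k$ of probability $o(\pi_\chi(A_k))$ we have $|x_{\mathcal I^c}|\le\sqrt a$, and hence $h_i=-cab_i+O(\sqrt a)$.

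For such $x$ and for $i\in\mathcal I$, consider the integral of $\exp(-\chi g_i(y)-|y|^2/2-\langle h_i,y\rangle)$ over the various regions. Over $B(ab_i,1)$ it is at least

$$
\exp\big[(c-\tfrac12)a^2|b_i|^2-o(a^2)\big].
$$

Over the complement of all the balls of radius 2 it is at most

$$
C'\exp\Big[\frac{|h_i|^2}{2(1+\tau)}\Big]=\exp\Big[\frac{c^2}{2(1+\tau)}a^2|b_i|^2+o(a^2)\Big].
$$

On the balls of index less than $k$ we have $|y|=o(a)$, so they contribute at most $e^{o(a^2)}$. On those of index greater than $k$ we have $|y|\ge4|h_i|$ for large $k$, so they contribute $O(1)$.

The inequality $\tau>\tau^*$ is equivalent to $c-\frac12>c^2/(2(1+\tau))$. The first region therefore dominates, and $P_i1_{A_k}(x)\to1$ uniformly in these $x$. For $i\notin\mathcal I$ we have $P_i1_{A_k}=1_{A_k}$. Thus (12) holds for $A_k$, and since $0<\pi_\chi(A_k)\to0$, the gap is zero. □

The borderline case $\tau=\tau^*$ is not decided here.

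*The Gaussian, $\chi=0$.* Assume $Q\ne I$, so that $\lambda_m<1$, and let $\mathcal M$ be the eigenspace of $Q$ for $\lambda_m$. We need to know that only linear functions attain the gap, and that the rest of the spectrum is separated from it.

Let $D_i$ be the coordinate projection on block $i$, and put $K_i=Q^{1/2}D_iQ^{1/2}$ and $T_i=I-K_i$. These are orthogonal projections, and $\sum K_i=Q$. In the variable $z=Q^{1/2}x$, the operator $P_i$ is the conditional expectation given $T_iz$. As in Amit (1996), it acts on the Hermite polynomials of degree $k$, identified with symmetric $k$-tensors, as $T_i^{\otimes k}$. Thus $\sum(I-P_i)$ acts as $Q$ in degree 1. In every degree $k\ge2$ it is bounded below by the smallest eigenvalue of

$$
\sum_i(I-T_i\otimes T_i)=Q\otimes I+\sum_iT_i\otimes K_i .
$$

This eigenvalue is at least $\lambda_m$. Equality would require a matrix $U\ne0$ with $QU=\lambda_mU$ and $T_iUK_i=0$ for all $i$. A column $v$ of $UK_i$ would then lie both in $\mathcal M$ and in the range of $K_i$. It would satisfy $\lambda_m|v|^2=v^tQv\ge v^tK_iv=|v|^2$, and so vanish. Hence $UQ=\sum UK_i=0$, which is impossible.

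Consequently there is $\lambda'\in(\lambda_m,1]$ such that

$$
\mathcal E_0(f)\ge\lambda'\|f\|^2\qquad\text{if }f\perp1\text{ and }f\perp\langle b,x\rangle\text{ for all }b\in\mathcal M. \tag{14}
$$

*The derivative at $\chi=0$.* Let $\phi_i$ be the marginal density of $x_i$ under $\phi$, and define

$$
R_i=\int g_i(y)\,\nabla^2\phi_i(y)\,dy .
$$

Whenever integration by parts is allowed, this is the expected Hessian of $g_i$ under $\phi$.

THEOREM 3. *Let the $g_i$ be real valued and nonnegative, with $\int G(x)(1+|x|^2)\phi(x)\,dx<\infty$. Suppose that $\lambda_m\ge1/2$, or that $g_i(y)\le C(1+|y|^2)$ for all $i$ and $y$. Then as $\chi\downarrow0$,*

$$
\gamma(\chi)=\lambda_m+\chi\,(1-\lambda_m)\min_{b\in\mathcal M,\ |b|=1}\ \sum_{i=1}^nb_i^tR_ib_i+o(\chi).
$$

PROOF. If $Q=I$, then $\pi_\chi$ is a product and $\gamma\equiv1$. So assume $\lambda_m<1$. Under either hypothesis $\chi_0G$ is admissible for some $\chi_0>0$. For $b\in\mathcal M$ put $f_b=\langle b,x\rangle-\pi_\chi(\langle b,x\rangle)$.

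Fix $\lambda''\in(\lambda_m,\lambda')$. We claim that for small $\chi$,

$$
\mathcal E_\chi(u)\ge\lambda''\|u\|^2\qquad\text{if }u\perp1\text{ and }u\perp f_b\text{ in }L_2(\pi_\chi)\text{ for all }b\in\mathcal M. \tag{15}
$$

If not, take $\chi_k\to0$ and unit vectors $u_k$ violating (15), and pass to a weak limit $F$ of $u_k\sqrt{\pi_{\chi_k}}$. The functions $\sqrt{\pi_\chi}$ and $\langle b,x\rangle\sqrt{\pi_\chi}$ converge in norm as $\chi\to0$, so (14) applies to $F/\sqrt\phi$. Lemma 3 gives $\lambda''\ge\lambda'\|F\|^2+1-\|F\|^2\ge\lambda'$, a contradiction.

Next we show that the $f_b$ are approximate eigenfunctions. Since $0\le(1-e^{-\chi G})/\chi\le G$, dominated convergence gives, for every polynomial $q$ of degree at most 2,

$$
\pi_\chi(q)=\phi(q)-\chi\operatorname{Cov}_\phi(q,G)+o(\chi). \tag{16}
$$

In the same way,
$$
D(\pi_\chi|\phi)=-\chi\,\pi_\chi(G)-\log\phi(e^{-\chi G})=o(\chi).
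$$

Let $\xi=Qx$, so that $\xi_i=x_i+h_i$, and let $\eta_i$ be the conditional mean of $\xi_i$ given $x_{(i)}$ under $\pi_\chi$. Under $\phi$ the conditional law of $\xi_i$ is standard normal. The squared mean of any law is at most twice its relative entropy with respect to the standard normal. Hence
$$
\pi_\chi(|\eta_i|^2)\le2D(\pi_\chi|\phi)=o(\chi),
$$
and likewise $|\pi_\chi(x)|^2=o(\chi)$. Now $(I-P_i)f_b=\langle b_i,\xi_i-\eta_i\rangle$ and $\sum_i\langle b_i,\xi_i\rangle=\lambda_m\langle b,x\rangle$. Also $\|f_b\|^2\to|b|^2/\lambda_m$. Therefore

$$
\Big\|\sum_i(I-P_i)f_b-\lambda_mf_b\Big\|\le\varepsilon_\chi\|f_b\|,\qquad\varepsilon_\chi^2=o(\chi), \tag{17}
$$

for all $b\in\mathcal M$.

To calculate the Rayleigh quotient of $f_b$, note that $\nabla^2\phi=(\xi\xi^t-Q)\phi$. Integrating out $x_{(i)}$ in the term containing $g_i$ yields
$$
\operatorname{Cov}_\phi(\langle v,\xi\rangle^2,G)=\sum_iv_i^tR_iv_i=:r(v),\qquad v\in R^d.
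$$
By (16) and the bounds on $\eta_i$ and $\pi_\chi(x)$, uniformly over unit vectors $b\in\mathcal M$,

$$
\begin{aligned}
\mathcal E_\chi(f_b)&=\sum_i\big[\pi_\chi(\langle b_i,\xi_i\rangle^2)-\pi_\chi(\langle b_i,\eta_i\rangle^2)\big]=1-\chi r(b)+o(\chi),\\
\|f_b\|^2&=\lambda_m^{-2}\,\pi_\chi(\langle b,\xi\rangle^2)+o(\chi)=\lambda_m^{-1}-\chi\lambda_m^{-2}r(b)+o(\chi).
\end{aligned}
$$

The minimum over $b$ of the ratio is thus
$$
\mu_\chi=\lambda_m+\chi(1-\lambda_m)\min_b r(b)+o(\chi),
$$
and $\gamma(\chi)\le\mu_\chi$.

For the lower bound, write a function of mean zero as $f=f_b+u$ with $u$ as in (15), and let $\delta=(\lambda''-\lambda_m)/2$. By (15) and (17),

$$
\begin{aligned}
\mathcal E_\chi(f)&\ge\mu_\chi\|f_b\|^2-2\varepsilon_\chi\|f_b\|\,\|u\|+\lambda''\|u\|^2\\
&\ge(\mu_\chi-\varepsilon_\chi^2/\delta)\|f_b\|^2+(\lambda''-\delta)\|u\|^2 .
\end{aligned}
$$

For small $\chi$ we have $\lambda''-\delta>\mu_\chi$, so $\gamma(\chi)\ge\mu_\chi-o(\chi)$. □

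*Two blocks.* Let

$$
Q=\begin{pmatrix}I&C\\C^t&I\end{pmatrix},\qquad C\neq0,
$$

and let $\lambda_M$ be the largest eigenvalue of $CC^t$, so that $\lambda_m=1-\sqrt{\lambda_M}$. By (13), the rate of the alternating two-block sampler is $\Gamma_2(\chi)=\sigma(\pi_\chi)^2=(1-\gamma(\chi))^2$. If $\lambda_M$ is simple with unit eigenvector $v$, then $\mathcal M$ is spanned by $(v,-C^tv/\sqrt{\lambda_M})/\sqrt2$. Theorems 2 and 3 now take the following form.

COROLLARY 2. *If $\lambda_M\le1/4$ is simple, then for all real valued $g_1,g_2\ge0$ satisfying the moment condition of Theorem 3, the right derivative of $\Gamma_2$ at zero is*

$$
\Gamma_2'(0)=-\lambda_M\,v^tR_1v-v^tCR_2C^tv .
$$

*If $\lambda_M>1/4$, there are smooth $g_1,g_2\ge0$, of polynomial growth together with all their derivatives, such that $\Gamma_2(\chi)=1$ for all $\chi>0$, whereas $\Gamma_2(0)=\lambda_M<1$.*

REMARK. This is formula (7) of Amit (1996). By the singular value decomposition of $C$, the matrix condition assumed there is equivalent to $\lambda_M<1/6$. So for general perturbations that condition can be relaxed to $\lambda_M\le1/4$ and no further.

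The random sweep formula (11) of that paper is stated without a stability condition, and it also needs one. For two scalar blocks with $Q_{12}<-1/2$ we have $b_1=b_2$, so the construction in Theorem 2(c) can be made with $g_1=g_2$, as that formula assumes.

## APPENDIX

**Proof of Lemma 3.** The argument uses a partition of unity, in the spirit of the geometric methods for locating the essential spectrum of a Schrödinger operator [Cycon, Froese, Kirsch and Simon (1987), Chapter 3].

Write the conditional density of block $i$ under $\pi_\chi$ as

$$
p_i^\chi(y|h)=\exp\big[-\chi g_i(y)-|y|^2/2-\langle h,y\rangle-m_i^\chi(h)\big].
$$

In $L_2(R^d,dx)$ the operator $P_i$ becomes a projection $\Pi_i^\chi$. For fixed $x_{(i)}$ it projects onto the unit vector $\sqrt{p_i^\chi(\cdot|h_i)}$ of $L_2(R^{d_i})$. By dominated convergence this vector is norm continuous in $(\chi,h_i)$. In particular $H_{\chi_k}\to H_\chi$ strongly.

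Let $m_i=m_i^{\chi_0}$. Since $m_i^\chi$ is nonincreasing in $\chi$, for all $\chi\in[0,\chi_0]$ we have

$$
p_i^\chi(x_i|h_i)\le e^{-e_i(x)},\qquad e_i(x)=\tfrac12|x_i|^2+\langle h_i,x_i\rangle+m_i(h_i).
$$

We claim that for some $\eta>0$ and all large $|x|$,

$$
\sum_ie_i(x)=\tfrac12x^t(2Q-I)x+\sum_im_i(h_i)\ge n\eta|x|. \tag{18}
$$

Suppose first that $\lambda_m\ge1/2$. The integral of $\exp(-\chi_0g_i(y)-|y|^2/2)$ over $B(-2v,1)$ is a positive continuous function of the unit vector $v$. On this ball, with $v=h/|h|$, we have $-\langle h,y\rangle\ge|h|$. Hence $m_i(h)\ge|h|-C$, and the sum in (18) is at least

$$
\big(\tfrac12|x|^2+\langle x,Jx\rangle\big)+|Jx|-nC .
$$

The term in parentheses is nonnegative, and it is at least $|x|^2/4$ when $|Jx|\le|x|/4$. This proves (18).

In the other admissible case, $\chi_0g_i(y)\le\tau|y|^2/2+C$ gives $m_i(h)\ge|h|^2/(2(1+\tau))-C'$. The sum is then at least

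$$
\frac{x^t\big(Q^2+\tau(2Q-I)\big)x}{2(1+\tau)}-nC' .
$$

The smallest eigenvalue of the matrix in the numerator is $\lambda_m^2-\tau(1-2\lambda_m)>0$, so (18) holds again.

Fix $\varepsilon>0$ and let $\Omega=[-r,r]^d$ with $r$ large. By (18), the complement of $\Omega$ can be divided into measurable sets $\Omega_1,\dots,\Omega_n$ such that $e_i(x)\ge\eta|x|\ge\eta(r+|x_i|)/2$ on $\Omega_i$. For $r$ large enough and all $\chi\in[0,\chi_0]$,

$$
\|1_{\Omega_i}\Pi_i^\chi\|^2\le e^{-\eta r/2}\int_{R^{d_i}}e^{-\eta|y|/2}\,dy\le\varepsilon^2 .
$$

On $\Omega$ the fields $h_i$ are bounded. The restrictions to $[-r,r]^{d_i}$ of the corresponding vectors $\sqrt{p_i^\chi(\cdot|h_i)}$, for $\chi\in[0,\chi_0]$, therefore lie in a compact set. Choose a finite rank orthogonal projection $Z_i$ of $L_2([-r,r]^{d_i})$ which moves each of them by at most $\varepsilon$. Acting on the $i$th variable in $L_2(\Omega)$, the $Z_i$ commute, and $\|(I-Z_i)1_\Omega\Pi_i^\chi\|\le\varepsilon$. Define

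$$
\Theta_0=Z_1\cdots Z_n1_\Omega,\qquad\Theta_i=1_{\Omega_i}+Z_1\cdots Z_{i-1}(I-Z_i)1_\Omega,\quad i=1,\dots,n.
$$

These are mutually orthogonal projections with sum $I$. The projection $\Theta_0$ has finite rank, and $\|\Theta_i\Pi_i^\chi\|\le2\varepsilon$ for $i\geq1$. Hence $\|\Theta_iU\|\le\|(I-\Pi_i^\chi)U\|+2\varepsilon\|U\|$ for every $U$, and

$$
\|U-\Theta_0U\|=\Big(\sum_{i=1}^n\|\Theta_iU\|^2\Big)^{1/2}\le\langle U,H_\chi U\rangle^{1/2}+2\varepsilon\sqrt n\,\|U\|
$$

for all $\chi\in[0,\chi_0]$.

Apply this to $U_k=F_k-F$. These vectors tend weakly to zero, so $\Theta_0U_k\to0$ in norm, while $\|U_k\|^2\to1-\|F\|^2$. As $\varepsilon$ is arbitrary,
$$
\liminf_k\,\langle U_k,H_{\chi_k}U_k\rangle\ge1-\|F\|^2 .
$$
Finally,

$$
\langle F_k,H_{\chi_k}F_k\rangle=\langle F,H_{\chi_k}F\rangle+2\langle U_k,H_{\chi_k}F\rangle+\langle U_k,H_{\chi_k}U_k\rangle .
$$

By strong convergence the first term tends to $\langle F,H_\chi F\rangle$ and the second to zero. □
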